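# Anisotropic Diffusion Stencils: A Four-Pixel Proof of the Spectral Norm Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explicit schemes for anisotropic diffusion require a bound on the spectral norm of the discrete diffusion operator. Schrader, Weickert, and Krause (2023) have stated such a bound for the δ-stencil, a broad class of finite difference approximations on 3 × 3 pixels. We give a short, self-contained proof. It splits the quadratic form of the operator into contributions from 2 × 2 cells. In the Haar basis, each contribution consists of the diffusion tensor and one additional scalar. The argument covers the full parameter range, space-variant tensors, and reflecting boundaries. It also avoids a gap in the original proof and yields the best possible constant.

## 1 Introduction

Diffusion filters with a diffusion tensor can smooth an image along its edges while preserving the contrast across them [5]. Their simplest implementations are explicit, so the user has to know which time steps are safe. Strong anisotropy complicates this question, since it creates negative stencil weights. Estimates that take absolute values of these weights lose the cancellations between them. Our goal is a stability proof that keeps these cancellations and is simpler for that reason.

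**Our Contributions.** We prove the main theorem of Schrader et al. [4], a spectral norm bound for the δ-stencil, by means of one identity for four pixels and one scalar inequality. Negative semidefiniteness, which the original proof imports from [6], follows from the same identity. As a by-product, we obtain the optimal time step limit in terms of the eigenvalues of the diffusion tensor.

**Related Work.** The only earlier proof of the bound that we know of is the one in [4]. It combines Gershgorin's theorem with a maximisation over all tensor orientations.

The closest precursor of our approach is due to Weickert et al. [6]. They obtain their stencils from a discrete energy that is a sum over cells, and they use it to establish semidefiniteness. We write this energy in orthonormal coordinates, which reveals an upper bound as well.

Both of our tools are known. Welk et al. [7] have used the Haar basis on 2 × 2 cells to relate tensor-driven diffusion to wavelet shrinkage. A similar separation into gradient and checkerboard modes underlies hourglass control for finite elements [1]. Bounding the spectrum of an assembled matrix by those of its elements goes back to Irons and Treharne [3] and Fried [2]. Our contribution is to apply these ideas to the δ-stencil. We do not rely on any result from these papers.

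**Organisation of the Paper.** Section 2 rewrites the δ-stencil as a sum over cells. Section 3 contains the proof and its consequences for explicit schemes. We compare it with the original argument in Section 4 and summarise our findings in Section 5.

## 2 Splitting the δ-Stencil into Cells

This section recalls the discretisation from [4] and computes its quadratic form.

**The δ-Stencil.** We consider

$$
\partial_t u=\operatorname{div}(D\,\nabla u),\qquad D=\begin{pmatrix}a&b\\ b&c\end{pmatrix},
$$

with a positive semidefinite, space-variant tensor $D$. The image is sampled with grid size $h$ on a rectangle of at least 2 × 2 pixels. The tensor and the free parameter $\delta$ are given in the staggered locations $(i\pm\frac12,j\pm\frac12)$. Including the averaging of the axial weights, the δ-stencil [4, Eqs. (9), (10)] defines the matrix $A$ by

$$
\begin{aligned}
(Au)_{i,j}=\frac1{2h^2}\sum_{s,t=\pm1}\Big[\,&(a-\delta)(u_{i+s,j}-u_{i,j})+(c-\delta)(u_{i,j+t}-u_{i,j})\\
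&+(\delta+st\,b)(u_{i+s,j+t}-u_{i,j})\Big],
\end{aligned}
\tag{1}
$$

where $a,b,c,\delta$ are evaluated in $(i+\frac s2,j+\frac t2)$. Reflecting boundary conditions are realised by a layer of mirrored dummy pixels. As in [4], the matrix $A$ is assumed to be symmetric.

**Cells.** A *cell* $C$ consists of the image pixels that surround one staggered location. We denote the vector of their grey values by $u_C$. Every pixel belongs to four cells, so

$$
\sum_C\|u_C\|_2^2=4\,\|u\|_2^2. \tag{2}
$$

Each bracket in (1) couples only pixels of a single cell. There are three types of cells:

- An *inner cell* has four pixels. Its two horizontal pairs have weight $a-\delta$, and its two vertical pairs have weight $c-\delta$. The rising diagonal has weight $\delta+b$, and the falling one $\delta-b$.
- An *edge cell* has two pixels. Mirroring merges an axial and a diagonal weight, which gives $a\pm b$ at horizontal and $c\pm b$ at vertical boundaries. The two pixels receive opposite signs, so symmetry of $A$ forces $b=0$ here. Thus, the pair has weight $a$ or $c$.
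- A *corner cell* has one pixel and contributes nothing.

**The Quadratic Form.** A pair $\{P,Q\}$ with weight $w$ adds

$$
w\,u_P(u_Q-u_P)+w\,u_Q(u_P-u_Q)=-w\,(u_P-u_Q)^2
$$

to $2h^2\,u^\top Au$. With the weights $w^C_{PQ}$ listed above, we obtain

$$
-h^2\,u^\top Au=\sum_C E_C,\qquad E_C:=\frac12\sum_{\{P,Q\}\subset C}w^C_{PQ}\,(u_P-u_Q)^2. \tag{3}
$$

## 3 Stability Theory on Four Pixels

We can now prove Theorem 1 of [4], together with the semidefiniteness of $A$.

**Theorem 1 (Spectral Norm Bound).** *Let $\alpha\in[0,\frac12]$ and $|\gamma|\le1$, and choose $\delta=\alpha(a+c)+\beta b$ with $\beta=\gamma(1-2\alpha)\operatorname{sgn}(b)$. If $D$ has eigenvalues $\lambda_1\ge\lambda_2\ge0$, then $A$ is negative semidefinite, and its spectral norm obeys*

$$
\rho(A)\le\frac{4(1-\alpha)(\lambda_1+\lambda_2)+2\big(1-\gamma(1-2\alpha)\big)(\lambda_1-\lambda_2)}{h^2}. \tag{4}
$$

*For space-variant eigenvalues, the right hand side stands for its maximum over all cells.*

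*Proof.* With $\kappa:=1-2\alpha\ge 0$, the right hand side of (4) equals $4L/h^2$, where

$$
L:=\lambda_1+\frac\kappa2\big((1-\gamma)\lambda_1+(1+\gamma)\lambda_2\big)\;\ge\;\lambda_1. \tag{5}
$$

It suffices to show that every cell satisfies

$$
0\le E_C\le L\,\|u_C\|_2^2. \tag{6}
$$

Indeed, (2) and (3) then give $0\le-h^2u^\top Au\le4\,(\max_C L)\,\|u\|_2^2$ for all $u$. Since $A$ is symmetric, this is the claim.

In a corner cell, $E_C=0$. In an edge cell, (6) follows from $a,c\in[0,\lambda_1]$ and $\frac12(u_P-u_Q)^2\le u_P^2+u_Q^2$.

In an inner cell, we label the pixels by compass directions and introduce the Haar coefficients

$$
\begin{pmatrix}p\\ q\\ r\end{pmatrix}
:=\frac12\begin{pmatrix}1&-1&1&-1\\ 1&1&-1&-1\\ 1&-1&-1&1\end{pmatrix}
\begin{pmatrix}u_{NE}\\ u_{NW}\\ u_{SE}\\ u_{SW}\end{pmatrix}.
$$

This transform has orthonormal rows, so $p^2+q^2+r^2\le\|u_C\|_2^2$. The horizontal differences in the cell are $p\pm r$, and the vertical ones are $q\pm r$. The diagonal ones are $u_{NE}-u_{SW}=p+q$ and $u_{SE}-u_{NW}=p-q$. Hence,

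$$
\begin{aligned}
E_C&=(a-\delta)(p^2+r^2)+(c-\delta)(q^2+r^2)+\delta\,(p^2+q^2)+2b\,pq\\
&=\begin{pmatrix}p&q\end{pmatrix}D\begin{pmatrix}p\\ q\end{pmatrix}+\mu\,r^2,
\end{aligned}
\tag{7}
$$

where

$$
\mu:=a+c-2\delta=\kappa\,(\lambda_1+\lambda_2-2\gamma|b|). \tag{8}
$$

The eigenvalues of $D$ lie in $[0,L]$ by (5), so we only need $\mu\in[0,L]$. We have $2|b|\le\sqrt{(a-c)^2+4b^2}=\lambda_1-\lambda_2$. This implies both $\mu\ge0$ and

$$
L-\mu=2\alpha\lambda_1+\kappa\Big(\frac{1-\gamma}2(\lambda_1-\lambda_2)+2\gamma|b|\Big)\;\ge\;2\alpha\lambda_1+\kappa(1+\gamma)|b|\;\ge\;0.
$$

This proves (6) and thus the theorem. ∎

By (5), the bound is nondecreasing in $\lambda_1$ and $\lambda_2$. One may therefore also insert global upper bounds for the two eigenvalues.

**Other Boundary Treatments.** For periodic boundary conditions, all cells are inner cells, and the proof is unchanged. One may also delete all couplings that leave the image. An edge cell then has weight $a-\delta$ or $c-\delta$. These equal $\frac12(\mu\pm(a-c))$ and have modulus at most $L$. Thus, $|E_C|\le L\|u_C\|_2^2$, and (4) remains valid, although we do not claim semidefiniteness in this case.

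**Time Step Limits.** We return to mirrored boundaries. The proof uses $L$ only as an upper bound for $\lambda_1$ and $\mu$. Keeping their exact values gives the optimal result.

**Corollary 1 (Optimal Time Step Limit).** *In the setting of Theorem 1, let*

$$
L^*:=\max\big\{\lambda_1,\;\;\kappa(\lambda_1+\lambda_2),\;\;\kappa\big(\lambda_1+\lambda_2-\gamma(\lambda_1-\lambda_2)\big)\big\}>0,
$$

*where $L$ and $L^*$ are maximised over all cells. Then $L^*\le L$, and the explicit step $u^{k+1}=(I+\tau A)\,u^k$ satisfies $\|u^{k+1}\|_2\le\|u^k\|_2$ for*

$$
0<\tau\le\frac{h^2}{2L^*}. \tag{9}
$$

*No larger limit holds for all image sizes and all tensor fields with eigenvalues $\lambda_1,\lambda_2$.*

*Proof.* When $D$ is rotated, $|b|$ runs through the interval $[0,\frac12(\lambda_1-\lambda_2)]$. By (8), $\mu$ is affine in $|b|$, and its values at the two endpoints are the last two entries of $L^*$. Thus, $\max\{\lambda_1,\mu\}\le L^*\le L$, and (6) holds with $L^*$ instead of $L$. The spectrum of $A$ therefore lies in $[-4L^*/h^2,0]$. Under (9), the spectrum of the symmetric matrix $I+\tau A$ lies in $[-1,1]$.

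For optimality, take $n\times n$ pixels and $D=\operatorname{diag}(\lambda_1,\lambda_2)$. If $L^*=\lambda_1$, use the stripe image $u_{i,j}=(-1)^i$, for which $p^2=4$ and $q=r=0$. Otherwise, rotate $D$ in the inner cells such that $\mu=L^*$, and use the checkerboard $u_{i,j}=(-1)^{i+j}$, for which $r^2=4$ and $p=q=0$. In both cases, (7) gives $E_C=4L^*$ in all $(n-1)^2$ inner cells. Since $\|u\|_2^2=n^2$ and all other $E_C$ are nonnegative,

$$
\rho(A)\ge\frac{4L^*}{h^2}\Big(1-\frac1n\Big)^2.
$$

If $\tau>h^2/(2L^*)$ and $n$ is large, then $I+\tau A$ has an eigenvalue below $-1$. ∎

Since the corollary concerns a single step, $A$ may depend on $u^k$. It contains the limit $\tau\le h^2/(2L)$ from [4]. Two cases illustrate the difference:

1. For **homogeneous diffusion** ($\lambda_1=\lambda_2=1$) with $\alpha=\frac14$, the limit grows from $h^2/3$ to $h^2/2$. Thus, (4) is not sharp in general, a question that was left open in [4].
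2. For **parameters $\alpha\ge\frac14$ and $\gamma\ge0$**, we have $L^*=\lambda_1$. The 1-D limit $\tau\le h^2/(2\lambda_1)$ then holds for every degree of anisotropy.

## 4 Comparing with the Gershgorin Approach

The argument in [4] starts from the semidefiniteness result of [6] and applies Gershgorin's theorem. This leads to the task of maximising

$$
M_+=2\big((a-\delta)_++(\delta+b)_++(c-\delta)_+\big),\qquad x_+:=\max\{x,0\},
$$

and an analogous quantity $M_-$. The authors parametrise $D$ by its eigenvectors and maximise the sum without positive parts by a case distinction. They then verify that all three terms are nonnegative at the maximiser. Our proof needs none of these steps.

Moreover, the last step yields only a lower bound for $\max M_+$, since $M_+$ can be larger where one of the terms is negative. For example, let $\alpha=\frac12$ and

$$
D_\pm=\frac15\begin{pmatrix}4&\pm2\\ \pm2&1\end{pmatrix},
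$$

such that $\lambda_1=1$, $\lambda_2=0$, and $\delta=\frac12$. Then $D_+$ gives $M_+=\frac{12}5$, whereas [4, Eq. (23)] states the maximum $2$.

A more careful maximisation cannot remove this problem. Place $D_+$ in the upper right and lower left cells of an inner pixel, and $D_-$ in its other two cells. Its stencil becomes

$$
\frac1{20h^2}\cdot
\begin{array}{|c|c|c|}\hline 9&-6&9\\ \hline 6&-36&6\\ \hline 9&-6&9\\ \hline\end{array}\;.
$$

The corresponding Gershgorin disc extends to $-4.8/h^2$, while (4) asserts $\rho(A)\le4/h^2$. Hence, the theorem of [4] is correct as stated, but the Gershgorin discs of $A$ are too large to give it.

## 5 Conclusions

On a cell of four pixels, the δ-stencil acts with the diffusion tensor on the two gradient modes and with the scalar $a+c-2\delta$ on the checkerboard mode. Summing over all cells proves the bound of Schrader et al. and the semidefiniteness of the operator at the same time.

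This view also explains the role of the free parameter: within an inner cell, $\delta$ affects only the damping of the checkerboard mode. Stripes and checkerboards are the worst cases, and they determine the optimal time step limit.
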